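# The Price of A/B Testing when Interference Propagates through a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** On many platforms a treatment changes the hidden state of a unit, that state changes the states of its neighbors, and interference spreads with no fixed range. We ask how many units an experiment then needs to estimate the global average treatment effect. The model is an arbitrary hidden Markov system on a known network of degree $d$. Neighbors have total influence at most $\alpha<1$ on a state, and the treatment has influence at most $\delta$. Let $\nu=\log d/\log(1/\alpha)$, and write $\epsilon^{-\Gamma+o(1)}$ for the number of units needed to reach error $\epsilon$ on the worst network. Over all designs and estimators, $\Gamma=2+\nu$ for every $\delta$. For a Bernoulli A/B test, $\Gamma=2+2\nu$ when $d\delta$ is small, and a higher-order Differences-in-Neighbors estimator attains it. When $d\delta$ is large, the exponent of the A/B test itself explodes, to between $(d\delta)^{(1-o(1))\nu}$ and $(d\delta)^{(2+o(1))\nu}$. No smoothness is assumed: we prove that contraction alone controls finite differences of every order.

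## 1 Introduction

A platform that tests an intervention usually wants its global *average treatment effect* (ATE), the change in mean outcome between treating everyone and treating no one. An experiment shows neither of these worlds. When units interact, this biases simple comparisons of treated and control units.

Most theory limits the interaction in one of two ways. Under neighborhood interference, an outcome depends only on the treatments of adjacent units. Under Markovian interference, treatments act through the state of a single chain. Peng, Ye and Zheng [1] connected the two. Their Differences-in-Neighbors (DN) estimator is a first-order Taylor correction that carries the Differences-in-Qs estimator [2] from chains to networks.

Many systems have both features. In ride-sharing, a price moves cars in one zone, which moves cars in the next. In a social network, users respond to friends who respond to their own friends. Influence decays with distance, but the number of units at a given distance can grow exponentially. The difference-in-means (DM) and DN estimators then have a bias that does not shrink with the population. In an A/B test, the Horvitz–Thompson (HT) estimator on neighborhoods of radius $r$ has variance doubly exponential in $r$.

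The authors of [1] ask which bias-variance tradeoffs are possible under general outcome models, and how design and estimation should be combined. We study the sharp form of this question for propagating interference. How many units does the best experiment need, and how many does a plain A/B test need?

### 1.1 Contributions

**1. The optimal rate over all designs.** The minimax mean squared error is $N^{-2/(2+\nu)}$ up to logarithms, throughout the contraction regime and for every treatment strength. A randomized clustering followed by polynomial extrapolation attains it. The lower bound uses only linear outcomes, so with the right design, nonlinearity does not change the exponent.

**2. The optimal rate of an A/B test for weak treatments.** When $d\delta$ is small, the minimax error under Bernoulli randomization is $N^{-2/(2+2\nu)}$ up to logarithms. We attain it by adding an explicit family of higher-order terms to DN.

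**3. A breakdown for strong treatments.** When $d\delta$ is large, the exponent of an A/B test is $(d\delta)^{\Theta(\nu)}$. The parameter $d\delta$, which controls the bias of DN in [1], therefore also decides whether any estimator can substitute for a good design.

**4. Smoothness from contraction.** The analysis in [1] assumes bounded second differences. We derive bounds on differences of all orders from a first-order condition on the dynamics.

### 1.2 Related literature

**Markovian interference.** Farias et al. [2] introduced Taylor corrections for a single chain, and Johari, Peng and Xing [3] treat nonstationary chains. Hu and Wager [4] found the minimax rate for off-policy evaluation in a partially observed chain with mixing time $T$. For a fair coin, their upper bound reads $\Gamma\le2+T\log 2$ in our notation. We show that degree two already forces $\Gamma\ge e^{c\sqrt T}$. In the spatio-temporal model of Jia, Kallus and Yu [5], a unit's chain responds to its neighbors' treatments but not to their states.

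**Design and minimax theory.** Leung [6, 7] studies interference that decays with distance, including rate-optimal spatial designs. Recent minimax theory [9, 10, 11] treats arbitrary neighborhood interference. The conflict graph design [9], applied to neighborhoods of radius $r$, has variance $O(d^{2r}/N)$. Balancing this against the truncation bias leads to the exponent $2+2\nu$, which we improve to $2+\nu$. Our design is a thinned form of the 1-hop-max clustering of Ugander and Yin [8].

**Low-order models.** Our A/B test estimators use the same Fourier weights as Cortez-Rodriguez, Eichhorn and Yu [12]. Polynomial extrapolation was used for staggered rollouts in [13]. Both papers assume polynomial outcomes of low degree.

**Techniques.** Our contraction condition is Dobrushin's [14]. Percolation bounds on information flow in Bayesian networks appear in [15], and Theorem 2 is in that spirit, with a proof by majorant series. Section 5.1 uses Ramanujan graphs [16] and a decomposition due to Lubetzky and Peres [17]. Appendix A.3 draws on the simulation of analytic functions from coin flips [18] and on complex-analytic lower bounds for population recovery [19].

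## 2 Problem Formulation

### 2.1 Experimentation under propagating interference

The experimenter knows a directed graph $G$ on the units $[N]$. An arc $(j,i)$ means that $j$ can act directly on $i$. Loops are allowed, and all in-degrees and out-degrees are at most $d$, where $d\ge2$.

A design draws $z\in\{0,1\}^N$, possibly using auxiliary randomness that the estimator may see. The observations are $Y_i=f_i(z)+\varepsilon_i$. Given all the randomness of the design, $\varepsilon$ has mean zero and covariance at most $\sigma^2I$. Here $\sigma\ge0$ is fixed, and $\sigma=0$ is the setting of [1]. The target is
$$\mathrm{ATE}=\frac1N\sum_i\big(f_i(\mathbf 1)-f_i(\mathbf 0)\big).$$

### 2.2 Outcome model

Outcomes come from an unknown finite acyclic system of *events*. Each event $v$ belongs to a unit $c(v)$, and its parents $\mathrm{pa}(v)$ belong to distinct in-neighbors of $c(v)$. Hidden states, in arbitrary measurable spaces, are drawn in topological order:
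$$X_v\sim K_v(\,\cdot\mid X_{\mathrm{pa}(v)},z_{c(v)}).$$
Each unit $i$ has a designated event $v_i$ of its own and a reward function $y_i$ with values in $[-1,1]$. Its outcome function is $f_i(z)=\mathsf E[y_i(X_{v_i},z_i)]$. The kernels and rewards are unknown and may all be different.

**Assumption 1 (Contraction).** Each state space has a metric $\rho_v$ with $\rho_v(x,x')\ge1$ for $x\ne x'$. For every bounded measurable 1-Lipschitz function $h$,
$$|K_vh(x,b)-K_vh(x',b')|\le\lambda\sum_{u\in \mathrm{pa}(v)}\rho_u(x_u,x'_u)+\delta|b-b'|,$$
where $\lambda,\delta>0$ and $\alpha:=d\lambda<1$.

With the discrete metric, this says that a parent moves the law of $X_v$ by at most $\lambda$ in total variation, and the treatment moves it by at most $\delta$. The model covers the following examples.

**Spatio-temporal systems.** Units are zone-period pairs, each with one event. With a single zone, this is a Markov model of the kind studied in [1, 2].

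**Contagion.** Units are people with fixed treatments, and there is one event per person and period. The number of periods is unrestricted.

**Lipschitz dynamics with shocks.** Let $X_v$ be $\phi_v(X_{\mathrm{pa}(v)},z_{c(v)})$ plus $N(0,\varsigma^2)$ noise, clipped to $[0,1]$. Suppose $\phi_v$ is $\lambda_0$-Lipschitz in each parent, with $d\lambda_0<1$. Use the metric $\mathbf 1\{x\ne x'\}+M|x-x'|$. The maximal coupling of two shifted Gaussians is ordered, which gives $\lambda=\lambda_0(1+1/(2M\varsigma))$. Assumption 1 therefore holds for large $M$, with $\delta\le 1+M$.

If the metrics are bounded by $H$, the realized rewards $Y_i=y_i(X_{v_i},z_i)$ satisfy our noise condition with $\sigma=H/(1-\alpha)$; see Appendix A.2.

Define the minimax risk
$$\mathcal R^*_N=\sup_G\ \inf_{\text{design, estimator}}\ \sup_{\text{model}}\ \mathsf E\big(\widehat{\mathrm{ATE}}-\mathrm{ATE}\big)^2 .$$
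Define $\mathcal R_N^{\rm AB}$ in the same way, with the design fixed to i.i.d. Bernoulli$(1/2)$ treatments. The corresponding exponents $\Gamma^*$ and $\Gamma^{\rm AB}$ are $\limsup_N 2\log N/\log(1/\mathcal R_N)$. Unless stated otherwise, the constants $c,C$ may depend on fixed parameters such as $d,\lambda,\delta,\sigma$. They never depend on $N$, $G$ or the model.

## 3 Higher-Order Differences-in-Neighbors

This section uses the Bernoulli$(1/2)$ design. Let $\chi_S=\prod_{u\in S}(2z_u-1)$ and $\hat f_i(S)=\mathsf E[\chi_Sf_i]$. Since $f_i=\sum_S\hat f_i(S)\chi_S$,
$$f_i(\mathbf 1)-f_i(\mathbf 0)=2\sum_{|S|\text{ odd}}\hat f_i(S).\tag{1}$$
Any choice of families $\mathcal K_i$ of sets of units gives an estimator
$$\mathrm{ATE}_{\mathcal K}=\frac1N\sum_iW_iY_i,\qquad W_i=2\sum_{S\in\mathcal K_i,\ |S|\text{ odd}}\chi_S .\tag{2}$$
Its bias comes from the terms of (1) that it omits. DM keeps only $\{i\}$. DN adds the singletons of the neighbors of $i$. HT keeps every subset of the neighborhood.

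### 3.1 Summary of Guarantees

Set
$$\nu=\frac{\log d}{\log(1/\alpha)},\qquad s=\frac{2\nu}{1+2\nu},\qquad \delta_0=\min\Big\{\lambda,\ \Big(\frac{(1-\alpha^{s/2})^2}{4d}\Big)^{1/s}\Big\}.$$
For fixed $\alpha$, the threshold $\delta_0$ has order $1/d$: as $d\to\infty$, $d\delta_0\to\min\{\alpha,\sqrt\alpha(1-\sqrt\alpha)^2/4\}$.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) For every $\delta$ and all large $N$,*
$$c(\log N)^{-4}N^{-2/(2+\nu)}\le\mathcal R_N^*\le C(\log N)^2N^{-2/(2+\nu)}.$$

*(b) If $\delta\le\delta_0$, then for all large $N$,*
$$c(\log N)^{-2}N^{-2/(2+2\nu)}\le\mathcal R_N^{\rm AB}\le C(\log N)^3N^{-2/(2+2\nu)}.$$
*The lower bound holds for every $\delta$.*

*(c) The exponent $\Gamma^{\rm AB}$ is always finite. Fix $\alpha$ and let $d\to\infty$, with $\delta\le1$ and $\log(d\delta)/\log\log d\to\infty$. Then*
$$(d\delta)^{(1-o(1))\nu}\le\Gamma^{\rm AB}\le(d\delta)^{(2+o(1))\nu}.$$

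*(d) Let $d=2$, $\delta=1$ and $\alpha=e^{-1/T}$. For large $T$, $c\sqrt T\le\log\Gamma^{\rm AB}\le CT\log T$, with absolute constants.*

| Design | Treatment strength | Exponent $\Gamma$ |
|---|---|---|
| Optimal | any | $2+\nu$ |
| A/B test | $d\delta$ small | $2+2\nu$ |
| A/B test | $d\delta$ large | $(d\delta)^{\Theta(\nu)}$ |

*Table 1: Error $\epsilon$ takes $\epsilon^{-\Gamma+o(1)}$ units on the worst network of degree $d$.*

The upper bounds hold on every network of degree at most $d$, and their tuning uses $\lambda$ and $\delta$. The lower bounds use particular networks and the observations $Y=f(z)$. We do not determine the exact value of $\Gamma^{\rm AB}$ for $\delta>\delta_0$.

### 3.2 Smoothness from contraction

Let $g$ be a bounded measurable function of finitely many states and treatments, where treatments carry the discrete metric. For a set $S$ of coordinates, choose two values $x_u\ne x'_u$ for each $u\in S$ and fix all other coordinates. Let $\Delta_Sg$ be the alternating sum of $g$ over the resulting $2^{|S|}$ corners. Define
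$$\|g\|_S=\sup\frac{|\Delta_Sg|}{\prod_{u\in S}2\rho_u(x_u,x_u')},\qquad M_g(\theta)=\sum_S\|g\|_S\,\theta^S,$$
where $\theta^S=\prod_{u\in S}\theta_u$ and $\|g\|_\emptyset=\sup|g|$. The smoothness used in [1] is the case $|S|=2$. We write $\preceq$ for coefficientwise inequality.

**Lemma 1.** *Let $Kg$ be obtained by integrating out coordinate $v$ of $g$ against a kernel $K$ that depends on a set $I$ of other coordinates. Suppose $|Kh(x)-Kh(x')|\le\sum_{u\in I}\lambda_u\rho_u(x_u,x'_u)$ for all bounded measurable 1-Lipschitz $h$. Then $M_{Kg}$ is coefficientwise at most the polynomial obtained from $M_g$ by substituting*
$$\theta_v\leftarrow\sum_{\emptyset\ne U\subseteq I}\Big(\min_{u\in U}\lambda_u\Big)\theta^U.$$

*Proof.* The product rule for finite differences gives
$$\Delta_S(Kg)=\sum_{U\subseteq S\cap I}\int(\Delta_UK)(dx_v)\,\Delta_{S\setminus U}\,g .$$
In each factor, the coordinates of $S$ that are not differenced sit at one of their two values. The term $U=\emptyset$ is an average of values of $\Delta_Sg$.

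Now take $u\in U$. The measure $\Delta_UK$ is a signed sum of $2^{|U|-1}$ single differences in coordinate $u$. The integrand is Lipschitz in $x_v$ with constant $2\|g\|_{(S\setminus U)\cup\{v\}}\prod_{t\in S\setminus U}2\rho_t$. Because every $\rho_t\ge1$, the term is at most $\lambda_u\|g\|_{(S\setminus U)\cup\{v\}}\prod_{t\in S}2\rho_t$ in absolute value. Hence
$$\|Kg\|_S\le\|g\|_S+\sum_{\emptyset\neq U\subseteq S\cap I}\Big(\min_{u\in U}\lambda_u\Big)\|g\|_{(S\setminus U)\cup\{v\}},$$
which is the claim. ∎

To iterate the lemma we index walks by words. By König's edge-coloring theorem, the arcs of $G$ can be colored with $[d]$ so that arcs with a common head or a common tail get different colors. A word $x$ over $[d]$ then describes at most one backward walk from $i$. Write $x(i)$ for its endpoint, when it exists. For fixed $x$, the map $i\mapsto x(i)$ is injective.

Let $\mathcal N_i^r=\{x(i):|x|\le r\}$. Each of these sets has at most $2d^r$ elements, and each unit lies in at most $2d^r$ of them.

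For a finite set $A$ of words, let $\tau(A)$ be the tree of all prefixes of its words, with $\tau(\emptyset)=\emptyset$. Let $j(A)$ be the length of its shortest word, and put
$$w_{a,b}(A)=b^{|A|}a^{|\tau(A)|-|A|},\qquad w=w_{\lambda,\delta}.$$
Write $A\to_iS$ if $x\mapsto x(i)$ is a bijection from $A$ onto $S$.

**Theorem 2.** *Under Assumption 1, for every unit $i$ and every set $S$ of units,*
$$\|f_i\|_S\le(1+1/\delta)\sum_{A\to_iS}w(A).$$

*Proof.* Since $|y_i|\le1$, we have $M_{y_i}\preceq(1+\theta_i)(1+\theta_{v_i})$. Integrate out the events in reverse topological order. Lemma 1 gives $M_{f_i}\preceq(1+\theta_i)(1+\Theta_{v_i})$, where
$$\Theta_v=\lambda\Big(\prod_{u\in \mathrm{pa}(v)}(1+\Theta_u)-1\Big)+\delta\,\theta_{c(v)}\prod_{u\in\mathrm{pa}(v)}(1+\Theta_u).$$
Split a nonempty set of words according to whether it contains the empty word, and then by first letter. Distinct parents have distinct colors, so induction gives
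$$\Theta_v\preceq\sum_{A\ne\emptyset}w(A)\prod_{x\in A}\theta_{x(c(v))},$$
where the sum is over sets whose walks exist. Now take the coefficient of $\theta^S$. A term that uses the extra factor $\theta_i$ has $A\to_iS\setminus\{i\}$. Adding the empty word to $A$ gives a set $A'\to_iS$ with $w(A')\ge\delta w(A)$, and this map is injective. ∎

The next lemma, proved in Appendix A.1, sums these weights.

**Lemma 2.** *If $da<1$ and $b\le(1-da)^2/(4d)$, then for all $j\ge0$,*
$$\sum_{A\ne\emptyset,\ j(A)\ge j}w_{a,b}(A)\le C(da)^j.$$

We record two consequences. Theorem 2 for single words gives
$$\sum_u\|f_i\|_{\{u\}}\le C,\qquad\sum_i\|f_i\|_{\{u\}}\le C,\qquad\sum_{u\notin\mathcal N_i^r}\|f_i\|_{\{u\}}\le C\alpha^r.\tag{3}$$
Next, fix $\beta\in(1,1/\alpha)$ and set
$$\eta=\min\Big\{1,\frac{(1-\alpha\beta)^2}{4\beta d\delta}\Big\},\qquad \ell_i(S)=\min\{|\tau(A)|:A\to_iS\}.$$
Sets with $\ell_i(S)=\infty$ have $\|f_i\|_S=0$ and are left out of sums. Lemma 2 with $(a,b)=(\beta\lambda,\beta\eta\delta)$ gives
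$$\sum_S\|f_i\|_S\,\eta^{|S|}\beta^{\ell_i(S)}\le C.\tag{4}$$

### 3.3 Bias

To keep cancellations among the omitted terms, we bound them in groups. For disjoint sets $B$ and $L$, call $\{S:B\subseteq S\subseteq B\cup L\}$ an *interval with base $B$*.

**Lemma 3.** *An interval with base $B$ contributes at most $2\|f_i\|_B$ in absolute value to (1).*

*Proof.* For each sign, the sum of $(\pm1)^{|S|}\hat f_i(S)$ over the interval has the same absolute value as $\mathsf E[\chi_Bf_i\prod_{u\in L}(1\pm\chi_u)]$. The product is a probability density that does not involve $z_B$. Averaging $\chi_Bf_i$ over $z_B$ gives $2^{-|B|}\Delta_Bf_i$. So each of the two sums is at most $\|f_i\|_B$ in absolute value, and the contribution is their difference. ∎

Assume $\delta\le\delta_0$ until the end of Section 3.4. We have $d\lambda^s=\alpha^{s/2}$, so Lemma 2 applies to $w^s=w_{\lambda^s,\delta^s}$. It also applies to $w$, since $\delta\le\delta^s$ and $\alpha\le\alpha^{s/2}$. Fix an integer $r\ge1$ and define thresholds
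$$\epsilon_j=\alpha^rd^{\,j-2r},\qquad\text{which satisfy}\qquad\alpha^{sj/2}\epsilon_j^{1-s}=\alpha^r.\tag{5}$$

Only units that can reach $i$ affect $f_i$. For a nonempty set $S$ of such units, let $j_i(S)$ be the least distance from an element of $S$ to $i$, and let $w_i(S)=\max_{A\to_iS}w(A)$. Call $S$ *heavy* if $w_i(S)\ge\epsilon_{j_i(S)}$, and *light* otherwise. We use the estimator (2) with
$$\mathcal K_i=\{S:\text{every nonempty subset of }S\text{ is heavy}\}.$$

**Proposition 1.** *The bias of this estimator is at most $Cr\alpha^r$.*

*Proof.* Order the units by decreasing distance to $i$, breaking ties by index. We claim that $S\notin\mathcal K_i$ exactly when some initial segment of $S$ is light.

One direction is immediate. For the other, let $S'\subseteq S$ be light, and let $B$ be the initial segment of $S$ that ends with the last element of $S'$. Then $B\supseteq S'$ and $j_i(B)=j_i(S')$. Since $\delta\le\lambda$, the weight $w_i$ decreases under inclusion. So $B$ is light.

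Group the omitted sets by their shortest light initial segment $B$. Each group is an interval with base $B$, where $L$ consists of the units after $B$ in the order. If $A\to_iB$ and $B$ is light, then $w(A)<\epsilon_{j_i(B)}\le\epsilon_{j(A)}$. By Lemma 3 and Theorem 2, the bias at $i$ is at most
$$C\sum_{j=0}^r\epsilon_j^{1-s}\sum_{j(A)=j}w(A)^s+C\sum_{j(A)>r}w(A).$$
Lemma 2 and (5) bound this by $Cr\alpha^r$. ∎

### 3.4 Variance analysis

**Proposition 2.** *The variance of the same estimator is at most $Cr^3d^{2r}/N$.*

*Proof.* We first count heavy sets. A heavy set with $j_i(S)=j$ comes from some $A$ with $j(A)\ge j$ and $w(A)\ge\epsilon_j$. By Lemma 2 and (5), the number of these is at most
$$C\epsilon_j^{-s}\alpha^{sj/2}=Cd^{2r-j}.$$
There are none for $j>r$, because then $w(A)<\lambda^r\le\epsilon_j$. Hence $|\mathcal K_i|\le Cd^{2r}$. Every heavy set has $|S|\le Cr$, because $\lambda^{|S|}\ge\epsilon_0$.

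For $R\ne\emptyset$, let $m(R)$ count the units $i$ with $R\in\mathcal K_i$. Let $m_j(R)$ count those that also have $j_i(R)=j$. By injectivity of words, $m_j(R)\le|R|d^j$. Therefore
$$\sum_{R\ne\emptyset}m(R)^2\le(r+1)\sum_{j=0}^rCrd^j\sum_Rm_j(R)\le Cr^3Nd^{2r}.\tag{6}$$

Since $|\hat f_i(S)|\le\|f_i\|_S$, Theorem 2 lets us write $f_i=\sum_Ac_i(A)w(A)\chi_{A(i)}$ with $|c_i(A)|\le C$. Here $A(i)$ is the set with $A\to_iA(i)$, and the term is absent if there is no such set. Fix $A$. By Parseval's identity,
$$\mathrm{Var}\Big(\sum_ic_i(A)W_i\chi_{A(i)}\Big)\le C\sum_{R\ne\emptyset}\big(\#\{i:R\,\triangle\, A(i)\in\mathcal K_i\}\big)^2.$$

Consider a unit $i$ counted on the right. If $R\cap A(i)=\emptyset$, then $R\in\mathcal K_i$, because $\mathcal K_i$ is closed under subsets. There are at most $m(R)$ such units. Let $m'(R)$ count the others. If $m'(R)>0$, then $|R|\le Cr+|A|$, and injectivity gives $m'(R)\le|R||A|$. Also $\sum_Rm'(R)\le\sum_i|\mathcal K_i|\le CNd^{2r}$. Together with (6), this bounds the variance above by $C(1+|A|)^2r^3Nd^{2r}$.

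The sum $\sum_Aw(A)(1+|A|)$ is finite, because $w(A)\le w(A)^s\lambda^{(1-s)|A|}$. Minkowski's inequality now gives $\mathrm{Var}(\sum_iW_if_i)\le Cr^3Nd^{2r}$. The noise adds at most $\sigma^2\sum_i\mathsf EW_i^2\le CNd^{2r}$. ∎

Since $d=\alpha^{-\nu}$, choosing $\alpha^r\asymp N^{-1/(2+2\nu)}$ proves the upper bound in Theorem 1(b).

### 3.5 Strong treatments

For large $\delta$ the weights $w(A)$ are no longer summable. We then use HT weights at short range and DN corrections only between distant units.

**Proposition 3.** *Let $k\ge1$ be an integer with $\beta^{-k}\le\eta$. Then*
$$\Gamma^{\rm AB}\le\max\{4,\ 40(k+1)d^{2k}/\log_2\beta\}.$$

*Proof.* Call two distinct units *close* if they lie in a common set $\mathcal N_j^k$. Each unit is close to at most $4d^{2k}$ others. Call a set *separated* if no two of its elements are close.

Define the *net* of $S$ by scanning $S$ in increasing order and keeping each element that is not close to an earlier kept element. For separated $B$, the sets with net $B$ form an interval with base $B$. Its set $L$ consists of the units close to an earlier element of $B$. For an integer $m\ge1$, use the estimator (2) with $\mathcal K_i=\{S:\ell_i(\mathrm{net}(S))\le m\}$.

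*Bias.* Suppose $A\to_iB$ with $B$ separated. For each $x\in A$, take the prefixes obtained by deleting at most $k$ letters. These collections are pairwise disjoint, since a shared prefix $x'$ would put two elements of $B$ in $\mathcal N^k_{x'(i)}$. At most one collection contains the empty word, and each of the others has $k+1$ elements. Thus $|B|\le1+\ell_i(B)/(k+1)$, and so
$$\eta^{|B|}\beta^{\ell_i(B)}\ge\eta\,\beta^{\ell_i(B)/(k+1)}.$$
By Lemma 3 and (4), the bias is at most $C\beta^{-m/(k+1)}$.

*Variance.* A set $A$ is specified by $d+1$ bits per vertex of $\tau(A)$. So at most $2^{d^2m}$ nets are retained, each with $|L|\le4d^{2k}m$. Hence $|\mathcal K_i|\le\Lambda:=2^{5d^{2k}m}$ and $|W_i|\le2\Lambda$.

The weight $W_i$ involves only units within undirected distance $m+2k$ of $i$. Each treatment therefore enters at most $C\Lambda$ weights. By (3), flipping one treatment changes $\sum_iW_if_i$ by at most $C\Lambda^2$. The Efron–Stein inequality and the noise condition bound the variance of the estimator by $C\Lambda^4/N$. Take $m=\lfloor\log_2N/(40d^{2k})\rfloor$. ∎

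For the upper bound in Theorem 1(c), take $k=\log(d\delta)/\log\beta+O(1)$, let $d\to\infty$, and then let $\beta\uparrow1/\alpha$. For the upper bound in (d), take $\beta=\alpha^{-1/2}$, which allows $k=O(T\log T)$.

## 4 Clustering with Extrapolation

We now give the design that attains $\Gamma^*$. It treats whole neighborhoods, lets them overlap, and removes the effect of the overlaps by extrapolation. Fix $\beta=\alpha^{-1/2}$ and integers $r,D\ge1$. Put $n=2d^r$ and $q=\eta/(8n)$.

**The design.** Each unit $j$ independently draws a seed indicator $e_j\sim\mathrm{Bernoulli}(q)$, a rank $U_j\sim\mathrm{Uniform}[0,1]$, and a fair coin $a_j\in\{0,1\}$. A seed $j$ claims all of $\mathcal N_j^r$. Each unit receives the coin of the seed with the smallest rank that claims it. Unclaimed units receive control.

**The estimator.** Let $P_l$ be the Legendre polynomials and $J(t)=\sum_{l<D}(2l+1)P_l(1-2t)$. Orthogonality gives $\int_0^1J^2=D^2$, and $\int_0^1Jp=p(0)$ for every polynomial $p$ of degree less than $D$. Define
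$$\mathrm{ATE}_{\rm Seed}=\frac1N\sum_iW_iY_i,\qquad W_i=\frac{2(2a_i-1)e_i}{q}J(U_i).$$
A seed of rank zero would control its entire neighborhood, and $J$ extrapolates to that rank.

**Proposition 4.** *For every $\delta$, this estimator has bias at most $CD(\alpha^r+2^{-D})$ and variance at most $CD^2d^r/N$.*

*Proof. Bias.* Fix $i$ and $a\in\{0,1\}$. Let $\bar f$ be $f_i$ with all treatments outside $\mathcal N_i^r$ set to $a$. By (3), $|f_i-\bar f|\le C\alpha^r$. Put
$$F(t)=\mathsf E[\bar f(z)\mid e_i=1,\ a_i=a,\ U_i=t].$$
Since $\int|J|\le D$, it suffices to show that $|\int JF-f_i(a\mathbf 1)|\le CD2^{-D}$.

For $j\ne i$, the indicators $\omega_j=\mathbf 1\{e_j=1,\ U_j<t\}$ are i.i.d. Bernoulli$(qt)$. Given $\omega$, the indicated seeds are in uniformly random order and have fair coins. We can therefore generate the treatments on $\mathcal N_i^r$ as follows. First draw a uniform order and fair coins for all $j\ne i$; this step does not involve $t$. Then draw $\omega$. Give each unit the coin of the first $j$ with $\omega_j=1$ that claims it, or $a$ if there is no such $j$.

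Fix the order and the coins, and write $g(\omega)$ for the resulting value of $\bar f$. Each treatment is a function of at most $n$ coordinates of $\omega$. Apply Lemma 1 to these deterministic kernels, with all coefficients equal to one. For $\theta=\eta/(2n)=4q$ we have $(1+\theta)^n-1\le\eta$. So (4) gives
$$\sum_E\|g\|_E(4q)^{|E|}\le\sum_S\|f_i\|_S\,\eta^{|S|}\le C.$$
Now $\mathsf Eg(\omega)=\sum_E(qt)^{|E|}\Delta_Eg(0)$ and $|\Delta_Eg|\le2^{|E|}\|g\|_E$. After averaging over the order and the coins,
$$F(t)=\sum_lb_lt^l,\qquad b_0=f_i(a\mathbf 1),\qquad\sum_l2^l|b_l|\le C.$$
The terms with $1\le l<D$ integrate to zero against $J$. The terms with $l\ge D$ contribute at most $CD2^{-D}$.

*Variance.* The weights are independent, with $\mathsf E|W_i|\le2D$ and $\mathsf EW_i^2=4D^2/q$. Resample $(e_j,U_j,a_j)$, and mark the new values with primes. Treatments can change only on $\mathcal N_j^r$, and only if $\max(e_j,e_j')=1$. Thus $\sum_iW_if_i$ changes by at most
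$$|W_j|+|W_j'|+\max(e_j,e'_j)\sum_{i\ne j}\gamma_{ij}|W_i|,\qquad\gamma_{ij}=2\sum_{u\in\mathcal N_j^r}\|f_i\|_{\{u\}}.$$
By (3), $\gamma_{ij}\le C$ and $\sum_i\gamma_{ij}\le Cn$. The mean square of the change is therefore at most
$$CD^2\big(1/q+q(n^2+n/q)\big)\le CD^2n.$$
The Efron–Stein inequality gives $\mathrm{Var}(\sum_iW_if_i)\le CD^2nN$. The noise adds at most $4\sigma^2D^2N/q$. ∎

Taking $D=\lceil\log_2N\rceil$ and $\alpha^r\asymp N^{-1/(2+\nu)}$ proves the upper bound in Theorem 1(a).

## 5 Hard Networks: Lower Bounds

All constructions use discrete metrics and $\varepsilon=0$. Unused units are isolated, and unspecified rewards are zero. We may assume $\delta\le1$, since the model class grows with $\delta$.

**Lemma 4.** *Suppose a model on $G$ has treatment effect $\tau$ and outcome vector $f(z)=Q\mu(z)$, where $Q$ is a fixed matrix with absolute row sums at most 2. Under any design with $\mathsf E\|\mu(z)\|_2\le1/(2\pi)$, every estimator has worst-case mean squared error at least $\tau^2/18$ on $G$.*

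*Proof.* Let $\xi$ have i.i.d. entries with density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Replace the rewards by $((Q\xi)_i\pm y_i)/3$. This gives two priors on valid models, with effects $\pm\tau/3$ and observations $Q(\xi\pm\mu(z))/3$.

We have $\int((\sqrt\varphi)')^2=\pi^2/4$. So the squared Hellinger distance between the laws of $\xi+\mu$ and $\xi-\mu$ is at most $\pi^2\|\mu\|_2^2$. Conditioning on the randomness of the design, the two laws of the data are within total variation $\pi\mathsf E\|\mu(z)\|_2\le1/2$. The average of the two Bayes risks is then at least $(\tau/3)^2/2$. ∎

### 5.1 Arbitrary designs

An *averaging network* has layers $0,\dots,r$ and one binary event per unit. In layer 0, $\Pr(X_v=1)=\delta z_{c(v)}$. Every later event has $d$ parents in the previous layer and equals one with probability $\lambda\sum_{u\in\mathrm{pa}(v)}X_u$. Assumption 1 holds. Give the last layer the reward $X_v-\delta\alpha^r/2$. Its outcomes are
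$$\delta\alpha^rM(z-\tfrac12\mathbf 1),$$
where $M$ is the transition matrix of the backward random walk to layer 0. If the layers have equal size and contain at least $N/2$ units in total, then $\tau\ge c\alpha^r/r$.

Marcus, Spielman and Srivastava [16] prove that for every $k\ge0$ there is a $(d+1)$-regular bipartite graph on $2^{k+1}(d+1)$ vertices whose adjacency eigenvalues, apart from the simple eigenvalues $\pm(d+1)$, lie in $[-2\sqrt d,2\sqrt d]$. Take each layer to be the set of directed edges of such a graph, with $k$ chosen so that the layers use between $N/2$ and $N$ units. The parents of $(u,v)$ are the edges $(v,t)$ with $t\ne u$. Then $M=d^{-r}\mathsf B^r$, where $\mathsf B$ is the nonbacktracking operator and $\|\mathsf B\|\le d$.

Following [17], take an orthonormal eigenbasis of the adjacency matrix. For an eigenvector $g$ with eigenvalue $\kappa$, put $g^-(u,v)=g(u)$ and $g^+(u,v)=g(v)$. Then
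$$\mathsf Bg^-=dg^+,\qquad\mathsf Bg^+=\kappa g^+-g^-.$$
The spaces $\mathrm{span}(g^-,g^+)$ are invariant and mutually orthogonal. There are three cases.

- The two trivial eigenvalues give the space $V_0$ of functions that are constant on each of the two edge orientations.
- On every other such space, the eigenvalues of $\mathsf B$ solve $x^2-\kappa x+d=0$, so they have modulus $\sqrt d$. The Schur form gives $\|\mathsf B^r\|\le(r+1)d^{(r+1)/2}$ there.
- On the complement of all these spaces, $\mathsf B$ is minus edge reversal, which is an isometry.

The outcome vector is therefore a vector in $V_0$ with entries at most $\alpha^r$ in absolute value, plus a residual of squared norm at most $\alpha^{2r}N(r+1)^2d^{1-r}$. Let $\mu(z)$ list the two values of the first part and the entries of the residual. Each outcome is a sum of at most two entries of $\mu$, and for every $z$,
$$\|\mu(z)\|_2^2\le2\alpha^{2r}+dN(r+1)^2\alpha^{(2+\nu)r}.$$
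Choose the least $r$ with $\alpha^{(2+\nu)r}N\log^2N\le c$, for a small constant $c$. Lemma 4 then applies to every design and proves the lower bound in Theorem 1(a).

### 5.2 Unit-level randomization

Use disjoint averaging networks of butterfly shape. Each layer of a block is $[d]^r$. The parents of a unit in layer $j$ are the units of layer $j-1$ that agree with it outside coordinate $j$.

All last-layer outcomes in a block equal $\delta\alpha^r(\bar z-\frac12)$, where $\bar z$ is the mean of the block's $d^r$ treatments in layer 0. Let $\mu$ list these values, one per block. Under the Bernoulli design,
$$\mathsf E\|\mu\|_2^2\le N\alpha^{2r}d^{-2r}=N\alpha^{(2+2\nu)r}.$$
Choose the least $r$ that makes this at most $(2\pi)^{-2}$. A block then has $O(\sqrt N\log N)$ units, so the blocks can cover half the population. Lemma 4 proves the lower bound in Theorem 1(b).

### 5.3 Strong treatments

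A *detector* is a finite model satisfying Assumption 1 with a distinguished event. This event has a state in $\{-1,0,1\}$ and belongs to a unit of out-degree less than $d$. Its mean $g(z)$ must satisfy $g(\mathbf 1)>0$ and $|g(\mathbf 0)|\le g(\mathbf 1)/2$. Write $\bar g=\mathsf E|g(z)|$ under the Bernoulli design.

**Lemma 5.** *For every detector,*
$$\Gamma^{\rm AB}\ge\frac{\log(1/\bar g)}{\log\big(1/(\lambda g(\mathbf 1))\big)}.$$

*Proof.* Let $m=\lceil\log(2\pi N)/\log(1/\bar g)\rceil$. Attach $m$ disjoint detectors to a path of $m$ new units. With probability $\lambda$, each new unit outputs the product of the states of its detector and its predecessor, if it has one. Otherwise it outputs zero. The reward of the last unit is its state, so its outcome is $\lambda^m\prod_{l\le m}g(z^{(l)})$.

Fill the population with disjoint copies of this block. Then $\mathsf E\|f\|_2\le N\bar g^m\le1/(2\pi)$ and $\tau\ge c(\lambda g(\mathbf 1))^m/m$, where $c$ depends on the detector. Apply Lemma 4 with $Q=I$. ∎

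It remains to build detectors that respond under global treatment and are almost silent in an A/B test. Appendices A.3 and A.4 do this for parts (c) and (d), which completes the proof of Theorem 1.

## References

[1] T. Peng, N. Ye, A. Zheng. Differences-in-Neighbors for network interference in experiments. arXiv:2503.02271, 2025.

[2] V. Farias, A. Li, T. Peng, A. Zheng. Markovian interference in experiments. *NeurIPS*, 2022.

[3] R. Johari, T. Peng, W. Xing. Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

[4] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.

[5] S. Jia, N. Kallus, C. L. Yu. Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.

[6] M. Leung. Causal inference under approximate neighborhood interference. *Econometrica*, 2022.

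[7] M. Leung. Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.*, 2022.

[8] J. Ugander, H. Yin. Randomized graph cluster randomization. *J. Causal Inference*, 2023.

[9] V. Kandiros, C. Pipis, C. Daskalakis, C. Harshaw. The conflict graph design. arXiv:2411.10908.

[10] V. Kandiros, C. Harshaw, F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

[11] V. Karwa, E. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[12] M. Cortez-Rodriguez, M. Eichhorn, C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *J. Causal Inference*, 2023.

[13] M. Cortez, M. Eichhorn, C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022.

[14] R. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 1970.

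[15] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[16] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.

[17] E. Lubetzky, Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 2016.

[18] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[19] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

## A Proofs

### A.1 Proof of Lemma 2

Put $\gamma=1-da$ and $\theta=\gamma/(2d)$. Let $\Sigma_m$ be the total weight of the nonempty sets whose words all have length less than $m$. Then $\Sigma_0=0$ and
$$\Sigma_{m+1}=a\big((1+\Sigma_m)^d-1\big)+b(1+\Sigma_m)^d\le(da\Sigma_m+b)e^{d\Sigma_m}.$$
We have $b\le\gamma\theta/2$. So $\Sigma_m\le\theta$ implies $\Sigma_{m+1}\le(1-\gamma/2)e^{\gamma/2}\theta\le\theta$.

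Let $t_j$ be the sum in the lemma. We have shown that $t_0\le\theta$. Also
$$t_{j+1}=a\big((1+t_j)^d-1\big)\le da\,t_je^{dt_j}.$$
Since $da\,e^{d\theta}<1$, the sequence $t_j$ decays geometrically. Hence $\prod_je^{dt_j}<\infty$, and the same inequality gives $t_j\le C(da)^j$. ∎

### A.2 Realized rewards

Suppose all metrics are at most $H$. Let $P_{iv}$ be the sum of $\lambda^{\text{length}}$ over paths of events from $v$ to $v_i$. Such a path is determined by its word together with either $i$ or $v$. So the row and column sums of $P$ are at most $1/(1-\alpha)$.

Fix $z$ and reveal the states in topological order. By the first-order part of Lemma 1, the conditional mean of $y_i(X_{v_i},z_i)$ at step $v$ is $2P_{iv}$-Lipschitz in $X_v$. For any real vector $t$, summing the variances of the martingale increments gives
$$\mathrm{Var}\Big(\sum_it_i\,y_i(X_{v_i},z_i)\Big)\le H^2\sum_v\Big(\sum_i|t_i|P_{iv}\Big)^2\le\frac{H^2\|t\|_2^2}{(1-\alpha)^2}.$$
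The last step is Schur's test. ∎

### A.3 Proof of the lower bound in Theorem 1(c)

Here $d$ is large and implicit constants depend only on $\alpha$. Let $k$ be the largest integer with $d\delta\alpha^k\ge\log^6d$. Put
$$n=d^k,\qquad q=\delta\alpha^k,\qquad R=\lambda^{-3/d}.$$
Then $q<1$ and $\log n=(1-o(1))\nu\log(d\delta)=O(\log^2d)$. Let $\mathcal E=\{u\in\mathbb C:|u|+|1-u|\le R\}$, a thin ellipse around $[0,1]$.

*Step 1: a bounded analytic function that separates $q$ from $[0,3q/4]$.* Write $R=\cosh h$, so that $h=O(\sqrt{\log d/d})$. Under the map $u=\sin^2(\vartheta/2)$, the ellipse is the image of the strip $|\mathrm{Im}\,\vartheta|\le h$. Let $\vartheta_0,\vartheta_1\in(0,\pi)$ correspond to $u=3q/4$ and $u=q$. Then $\vartheta_1-\vartheta_0\ge\sqrt q/4$, so $(\vartheta_1-\vartheta_0)/h\ge c\log^{5/2}d$. Define
$$\Phi(\vartheta)=\cosh(\vartheta_0/h)\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\vartheta+2\pi l}{h}.$$
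This function is even and $2\pi$-periodic. It is holomorphic with positive real part for $|\mathrm{Im}\,\vartheta|<\pi h/2$. Thus $F=e^{-n\Phi}$ is a holomorphic function of $u$ near $\mathcal E$, with $|F|\le1$.

We have $\Phi\ge1$ on $[0,\vartheta_0]$, and $\Phi(\vartheta_1)\le Ce^{-(\vartheta_1-\vartheta_0)/h}\le1/n$. Therefore
$$0<F\le e^{-n}\ \text{ on }[0,3q/4],\qquad F(q)\ge1/e.\tag{7}$$

*Step 2: writing $F$ in terms of coin flips.* For $\zeta\in\partial\mathcal E$, put $\phi_\zeta(0)=|1-\zeta|/(1-\zeta)$ and $\phi_\zeta(1)=|\zeta|/\zeta$. The affine function $p_\zeta(u)=(1-u)\phi_\zeta(0)+u\phi_\zeta(1)$ equals $R$ at $\zeta$ and has modulus at most one on $[0,1]$. So for $u\in[0,1]$,
$$\frac1{\zeta-u}=\big(\phi_\zeta(1)-\phi_\zeta(0)\big)\sum_{L\ge0}R^{-L-1}p_\zeta(u)^L.$$
Let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(u)$, so that $p_\zeta(u)^L=\mathsf E\prod_{l\le L}\phi_\zeta(\xi_l)$. Cauchy's formula gives
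$$F(u)=\sum_{L\ge0}R^{-L}\,\mathsf E\,H_L(\xi_1,\dots,\xi_L),\tag{8}$$
where
$$H_L=\mathrm{Re}\,\frac1{2\pi \mathrm iR}\oint_{\partial\mathcal E}F(\zeta)\big(\phi_\zeta(1)-\phi_\zeta(0)\big)\prod_{l\le L}\phi_\zeta(\xi_l)\,d\zeta .$$
The ellipse has perimeter at most $\pi R$, so $|H_L|\le1$.

*Step 3: the detector.* Take a complete $d$-ary tree of depth $k$, directed towards the root. Replace the root by $d$ twins that have the same in-neighbors. Add a *collector*, whose in-neighbors are the twins. Add an *output* unit, whose in-neighbors are the collector and itself. All degrees are at most $d$.

A *sample* is a fresh copy of the averaging events of Section 5.1 on this tree, ending at one twin. Given $z$, samples are i.i.d. Bernoulli$(q\bar z)$, where $\bar z$ is the mean treatment of the $n$ leaves.

A collector event has $d$ fresh samples as parents, one at each twin. With probability $\lambda$ it records all of them, and otherwise it outputs a blank. The output unit has a chain of $M$ events, each with its own collector event as a parent. With probability $\lambda$, an event of the chain outputs the collector's state followed by the preceding event's list. Otherwise it outputs the empty list. Every parent has total variation influence at most $\lambda$.

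For $L\le dM$, let $I_L$ indicate that the final list starts with $\lceil L/d\rceil$ nonblank records. This indicator has mean $\lambda^{2\lceil L/d\rceil}$ and is independent of the sample values. Replace the final state by a random sign with conditional mean
$$\frac{\lambda^2}{2d}\sum_{L\le dM}R^{-L}\lambda^{-2\lceil L/d\rceil}I_L\,H_L(\text{first }L\text{ samples}).$$
This is at most $(2d)^{-1}\sum_L\lambda^{L/d}\le1$ in absolute value, so the sign exists. The replacement does not increase any total variation influence.

By (8), for large $M$ the mean $g(z)$ of this sign satisfies $|2d\lambda^{-2}g(z)-F(q\bar z)|\le e^{-n}$. Now (7) and Hoeffding's inequality give
$$g(\mathbf 1)\ge\frac{\lambda^2}{6d},\qquad|g(\mathbf 0)|\le\frac{g(\mathbf 1)}2,\qquad\bar g\le2e^{-n}+\Pr(\bar z>3/4)\le3e^{-n/8}.$$
Lemma 5 yields $\Gamma^{\rm AB}\ge cn/\log d=(d\delta)^{(1-o(1))\nu}$. ∎

### A.4 Proof of the lower bound in Theorem 1(d)

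This detector is a binary tree with one event per unit. Consider the following rule on the states $\{0,1,2\}$. With probability $1-\alpha$, output 0. Otherwise, output a uniformly chosen member of the pair of parent states, after replacing the pair $(1,1)$ by $(1,2)$. The modified pair always contains the state of each parent. So changing one parent moves the output law by at most $\alpha/2=\lambda$.

Suppose the parents are independent and take the values 1 and 2 with probabilities $a$ and $b$. The corresponding output probabilities are
$$a'=\alpha(a-a^2/2),\qquad b'=\alpha(b+a^2/2).$$
A *stage* consists of $D=\lceil\sqrt T\rceil$ levels of this rule, with the final output relabeled by $2\mapsto1$ and $1\mapsto0$. Feed a stage i.i.d. Bernoulli$(x)$ inputs. Since $1/a'\ge1/a+1/2$, after $D$ levels we have $a\le2/D$. We also have $a+b=\alpha^Dx$. The mean $\psi(x)$ of the stage's output therefore satisfies
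$$x-4/\sqrt T\le\psi(x)\le Dx^2/2.$$

Each input of the first stage is the root of its own binary tree of depth $\lceil\log_2D\rceil$. In that tree, leaves output their treatment. An inner event equals one with probability $\lambda z_{c(v)}\sum_{u\in\mathrm{pa}(v)}X_u$, and zero otherwise. For large $T$, these inputs have mean at least $1/2$ under global treatment. They have mean zero under global control, and mean at most $1/D$ after averaging over the Bernoulli design.

Compose $m=\lfloor\sqrt T/16\rfloor$ stages, using disjoint units in all subtrees. Then $g(\mathbf 1)\ge1/4$ and $g(\mathbf 0)=0$. Under the Bernoulli design, $Dx/2$ is initially at most $1/2$, and $D\psi(x)/2\le(Dx/2)^2$. So $\bar g\le2^{-2^m}$. Lemma 5 gives
$$\Gamma^{\rm AB}\ge\frac{2^m\log2}{\log(8/\alpha)}\ge e^{c\sqrt T}.\qquad∎$$
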